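\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}\def\N{\mathbb{N}}\def\Wc{\mathcal{W}}\def\HS{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf On the Wasserstein fluctuations of log-concave posteriors in the white noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein approach to posterior contraction compares the posterior with a deterministic measure, the posterior evaluated at noiseless data. We determine how far apart the two are, for every log-concave prior and every ground truth in the white noise model. Up to universal constants, their mean squared Wasserstein distance equals $n\|\Sigma_n\|_{\HS}^2$, where $\Sigma_n$ is the covariance of the noiseless posterior. The risk of the posterior mean is of the order of this quantity plus the squared noiseless bias. The upper bound implies the thin-shell theorem of convex geometry, and our proof uses a recent anisotropic form of that theorem. Both formulae extend to Sobolev metrics if the resolution levels are a priori independent, and can fail otherwise. For symmetric priors we also obtain a bound in terms of the prior covariance. As an application, Besov-Laplace posterior means estimate a function in $B^\beta_{11}$ at the minimax rate in $H^s$ for $s<(4\beta-3d)/10$, a larger range than for the posterior itself. In planar X-ray tomography, the $B^1_{11}$ posterior mean attains the minimax prediction risk up to a factor $(\log n)^{1/5}$.
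\end{abstract}

\section{Introduction}

Many of the priors used to reconstruct signals and images are log-concave. Examples are Gaussian priors, total variation priors, uniform priors on convex sets, and the Besov-Laplace priors of Lassas et al.~\cite{LSS}. For Gaussian priors and Gaussian noise, the effect of the noise on the posterior is explicit: it translates the posterior by a Gaussian vector, whose covariance is $n$ times the square of the posterior covariance. Much of the frequentist theory of these priors rests on this fact, e.g.~\cite{KVZ}. For other log-concave priors the noise also changes the shape of the posterior, and it does so non-linearly in infinitely many directions at once. We show that the size of the total effect is nevertheless given by the Gaussian formula.

\subsection{Existing literature and motivation}

Our starting point is the study of Besov-Laplace priors by Dolera, Favaro and Giordano \cite{DFG}. Following \cite{DFM}, they insert the `noiseless posterior' $\Pi(\cdot|f_0)$ between the posterior $\Pi(\cdot|X^{(n)})$ and the ground truth $f_0$:
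\begin{equation}\label{Eq:Split}
E\,\Wc_2^2\big(\Pi(\cdot|X^{(n)}),\delta_{f_0}\big)
\le 2\,E\,\Wc_2^2\big(\Pi(\cdot|X^{(n)}),\Pi(\cdot|f_0)\big)
+2\,\Wc_2^2\big(\Pi(\cdot|f_0),\delta_{f_0}\big).
\end{equation}
By bounding the `stochastic' and the `deterministic' term on the right, and proving matching lower bounds on the contraction rates, they find that rescaled Besov-Laplace posteriors can be minimax in $H^s$ over balls of $B^\beta_{11}([0,1]^d)$ when $\beta>3s+d$, but not for smaller $\beta$.\footnote{We refer to the revised version of \cite{DFG}. The first arXiv version asserted that the unscaled smoothness-matching prior is minimax over $B^\beta_{11}$, whereas the revision shows it to be sub-optimal. Our proofs use no result from either version.} Earlier results for these priors were based on testing \cite{ADH,AW}.

The stochastic term is controlled in \cite{DFG,DFM} through Lipschitz estimates for the map from data to posterior \cite{DM}; see \cite{DFG26} for a further development of the approach in exponential families. In \cite{DFG} the estimates are applied one coefficient at a time, which requires a product posterior. For a general log-concave prior on $N$ coefficients, the global Lipschitz estimate gives only $N/n$. This suggests the question that we address here: \emph{what is the exact order of the stochastic term, and can it be read off the noiseless posterior?}

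The question matters for point estimation too. The posterior mean is a standard reconstruction in imaging \cite{LSS,BL14}, and it can be much closer to $f_0$ than a posterior draw is. Contraction rates then say little about it. For the posterior mode under a convex constraint, two-sided risk bounds are due to Chatterjee \cite{Cha}, and the gap between mode and posterior under Laplace priors is described in \cite{CSV}. For the mean, Efron \cite{Efr} proposed to approximate the frequentist variance by the delta method. The oracle inequalities of \cite{DGP} for Laplace priors carry a remainder of order $N/n$ at the Bayesian temperature. We know of no earlier two-sided bound in the literature, for either the stochastic term or the risk of the mean, that covers general log-concave priors.

\subsection{Our contributions}

Let $b_n$ and $\Sigma_n$ be the bias and the covariance of $\Pi(\cdot|f_0)$, and let $\bar f_n$ be the posterior mean. Our main result, Theorem \ref{Theo:Main}, states that
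\[
E\,\Wc_2^2\big(\Pi(\cdot|X^{(n)}),\Pi(\cdot|f_0)\big)\simeq n\|\Sigma_n\|_{\HS}^2,
\qquad
E\|\bar f_n-f_0\|^2\simeq\|b_n\|^2+n\|\Sigma_n\|_{\HS}^2 .
\]
The constants are universal, and log-concavity is the only assumption. By comparison, the deterministic term equals $\|b_n\|^2+\tr\Sigma_n$, which can be larger by an arbitrary factor. Theorem \ref{Theo:Prior} bounds the right hand sides, for symmetric priors, by the spectrum of the prior covariance and a decentring term. Theorem \ref{Theo:Sobolev} treats Sobolev metrics. We then apply these results to Besov-Laplace priors, first under an arbitrary linear forward operator, where the posterior is not a product (Corollary \ref{Cor:Inverse}), and then to derivative estimation (Corollary \ref{Cor:Deriv}).

The proof has one deep input. The thin-shell conjecture was proved by Klartag and Lehec \cite{KL}, who used couplings of exponential tilts to bound the $H^{-1}$-norms of linear functions. Chen and Klartag \cite{CK} found the sharp constant, and Letwin \cite{Let} gave the anisotropic version that we use (Lemma \ref{Lem:Letwin}); see also \cite[Appendix A]{Biz}. In our language these inequalities describe the response of a posterior to infinitesimal noise. The actual noise has unit size in every direction, on the scale of the posterior, so a Taylor expansion does not apply. We show instead that the squared Hilbert-Schmidt norm $V$ of the posterior covariance, as a function of the standardised data, satisfies $|\Delta V|\le32V$. It therefore changes by a bounded factor when the noise is added along the heat flow, and this lets us integrate the infinitesimal bounds. Remark \ref{Rem:Thin} shows that an input of this strength is unavoidable.

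\subsection{Organisation of the paper}

Section \ref{Sec:Setup} fixes the setting. The results and their applications are in Section \ref{Sec:Main}, and their limitations are discussed in Section \ref{Sec:Disc}. The lemmas on which they rest are proved in Section \ref{Sec:Proofs}.

\section{On the noiseless posterior in the white noise model}\label{Sec:Setup}

\subsection{Preliminaries and notation}

We write $\|\cdot\|$ for the norm of $L^2=L^2([0,1]^d)$ and $|\cdot|$ for the Euclidean norm. As in \cite{DFG}, $\{\psi_l\}_{l\ge1}$ is a sufficiently regular, boundary corrected orthonormal wavelet basis, ordered by resolution. With $f_l=\langle f,\psi_l\rangle$, set
\[
\|f\|_{H^s}^2=\sum_{l\ge1}l^{2s/d}f_l^2,
\qquad
\|f\|_{B^\beta_{11}}=\sum_{l\ge1}l^{\beta/d-1/2}|f_l| .
\]
The projection onto the first $N$ basis functions is $P_N$, and $\|\cdot\|_{\HS}$ is the Hilbert-Schmidt norm. We denote by $\Wc_{2,s}^2(\mu,\mu')\in[0,\infty]$ the infimum of $\int\|f-f'\|^2_{H^s}$ over all couplings of $\mu$ and $\mu'$, and put $\Wc_2=\Wc_{2,0}$. The symbols $\lesssim$, $\gtrsim$ and $\simeq$ hide positive constants, which are universal unless stated otherwise.

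\subsection{The model, log-concave priors and posteriors}

We observe $X^{(n)}=f_0+n^{-1/2}W$, where $f_0\in L^2$ and $W$ is a Gaussian white noise, and $E$ denotes expectation under this model. A Borel probability measure $\Pi$ on $L^2$ is \emph{log-concave} if all its finite-dimensional linear images are log-concave, possibly degenerate. It is \emph{symmetric} if it is invariant under $f\mapsto-f$. Priors may depend on $n$. By Borell's lemma \cite{Bor}, a log-concave $\Pi$ has a finite second moment, and
\begin{equation}\label{Eq:Borell}
\int e^{c\|f\|/\sigma}\,\Pi(df)\le2\qquad\text{whenever }\sigma^2>\int\|f\|^2\,\Pi(df),
\end{equation}
for a universal $c>0$. The noiseless posterior and the posterior are
\[
\Pi(df|f_0)\propto e^{-\frac n2\|f-f_0\|^2}\Pi(df),
\qquad
\Pi(df|X^{(n)})\propto e^{\sqrt n\,W(f-f_0)}\,\Pi(df|f_0).
\]
The former has mean $f_0+b_n$ and covariance operator $\Sigma_n$. The latter has mean $\bar f_n$ and covariance operator $\hat\Sigma_n$. Both covariances are bounded by $I/n$, by the Brascamp-Lieb inequality \cite{BL}.

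\subsection{The stochastic and the deterministic term}

For $s\ge0$, the two terms of \eqref{Eq:Split} and the risk of the posterior mean are
\begin{gather*}
S_{n,s}=E\,\Wc_{2,s}^2\big(\Pi(\cdot|X^{(n)}),\Pi(\cdot|f_0)\big),
\qquad
D_{n,s}=\int\|f-f_0\|_{H^s}^2\,\Pi(df|f_0),\\
R_{n,s}=E\|\bar f_n-f_0\|^2_{H^s}.
\end{gather*}
We omit $s$ when it is zero, and write $\Var(\bar f_n)=E\|\bar f_n-E\bar f_n\|^2$. For a Gaussian prior, conjugacy gives
\begin{equation}\label{Eq:Gauss}
S_n=\Var(\bar f_n)=n\|\Sigma_n\|_{\HS}^2,\qquad R_n=\|b_n\|^2+n\|\Sigma_n\|_{\HS}^2 .
\end{equation}
For any log-concave prior, since $\Wc_2$ dominates the distance between means,
\begin{equation}\label{Eq:Trivial}
\Var(\bar f_n)\le E\|\bar f_n-f_0-b_n\|^2\le S_n .
\end{equation}
When $s=0$ the choice of basis plays no role, and $L^2$ can be replaced by any separable Hilbert space.

\section{Main results}\label{Sec:Main}

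\subsection{The exact order of the stochastic term}

The identities \eqref{Eq:Gauss} survive the loss of conjugacy, up to constants.

\begin{theorem}\label{Theo:Main}
For every log-concave prior $\Pi$, every $f_0\in L^2$ and every $n\in\N$,
\begin{equation}\label{Eq:MainS}
S_n\simeq\Var(\bar f_n)\simeq n\|\Sigma_n\|_{\HS}^2
\end{equation}
and
\begin{equation}\label{Eq:MainR}
R_n\simeq\|b_n\|^2+n\|\Sigma_n\|_{\HS}^2,
\end{equation}
with universal constants. Moreover,
\begin{equation}\label{Eq:Delta}
\Var(\bar f_n)\le n\,E\|\hat\Sigma_n\|_{\HS}^2\le9\Var(\bar f_n).
\end{equation}
\end{theorem}

\begin{proof}
The change of variable $f\mapsto\sqrt nf$ reduces the claims to $n=1$. Suppose first that $\Pi$ has a density on the range of $P_N$. In the notation of Section \ref{Sec:Proofs}, the noiseless posterior is $\mu_\theta$ and the posterior is $\mu_{\theta+G}$, with $\theta=P_Nf_0$. Lemma \ref{Lem:Var} gives \eqref{Eq:Delta}. Together with Lemma \ref{Lem:Heat} it gives $\Var(\bar f_1)\gtrsim\|\Sigma_1\|^2_{\HS}$, and Lemma \ref{Lem:Stoch} gives $S_1\lesssim\|\Sigma_1\|^2_{\HS}$. By \eqref{Eq:Trivial}, this proves \eqref{Eq:MainS}. Lemma \ref{Lem:Approx} extends \eqref{Eq:MainS} and \eqref{Eq:Delta} to all log-concave priors.

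By \eqref{Eq:Trivial} and the triangle inequality, $R_n\le2\|b_n\|^2+2S_n$ and $\|b_n\|^2\le2R_n+2S_n$. Since $S_n\simeq\Var(\bar f_n)\le R_n$, we obtain \eqref{Eq:MainR}.
\end{proof}

Thus a log-concave posterior fluctuates, as a measure, no more than a constant times its mean does. The deterministic term $D_n=\|b_n\|^2+\tr\Sigma_n$ always dominates $S_n$ up to a constant. It is much larger when the posterior spread comes from directions whose variance is well below $1/n$. The quantity $n\|\hat\Sigma_n\|^2_{\HS}$ is the delta method estimate of \cite{Efr}, and can be computed from posterior draws. By \eqref{Eq:Delta}, its expectation is within a factor $9$ of the true variance in every dimension.

\begin{remark}[Theorem \ref{Theo:Main} implies the thin-shell theorem]\label{Rem:Thin}
Let $Z\sim\mu$ be log-concave in $\R^N$, with mean zero and identity covariance. Take the law of $\epsilon Z$ as the prior, with $n=1$ and $f_0=0$. Writing $\mu^{\epsilon,w}(dz)\propto e^{\epsilon\langle w,z\rangle-\epsilon^2|z|^2/2}\mu(dz)$, the upper bound in \eqref{Eq:MainS} gives
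\[
\limsup_{\epsilon\to0}\epsilon^{-2}E\,\Wc_2^2(\mu^{\epsilon,W},\mu^{\epsilon,0})\lesssim N .
\]
For $h\in C_c^\infty$, a Taylor expansion along an optimal coupling gives $|\mu^{\epsilon,w}(h)-\mu^{\epsilon,0}(h)|\le\mu^{\epsilon,0}(|\nabla h|^2)^{1/2}\,\Wc_2+\|\nabla^2h\|_\infty\Wc_2^2$, where $\Wc_2$ is the distance between the two measures. Hence $\liminf\epsilon^{-2}\Wc_2^2\ge q_\mu(w)$, for the quadratic form $q_\mu$ of \eqref{Eq:q} below. Fatou's lemma yields $\tr q_\mu\lesssim N$. The inequality $\Var|Z|^2\le4\tr q_\mu$ of \cite{BK} then gives the thin-shell bound $\Var|Z|^2\lesssim N$.
\end{remark}

\begin{remark}[The role of log-concavity]
Take $n=1$, $f_0=0$ and $\Pi=(\delta_0+\delta_{a\psi_1})/2$ with $a$ large. The right hand side of \eqref{Eq:MainR} is at most $2a^4e^{-a^2}$. On the other hand, $\|\bar f_1\|\ge a/2$ when $W(\psi_1)\ge a/2$, so $S_1$ and $R_1$ are both $\gtrsim e^{-a^2/8}$.
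\end{remark}

\subsection{A bound in terms of the prior covariance}

For a symmetric prior there is no need to compute the noiseless posterior. Let $c_1\ge c_2\ge\dots$ be the eigenvalues of the covariance operator of $\Pi$, and define the decentring function
\[
\Psi_n(h)=\log\frac{\int e^{-\frac n2\|f\|^2}\,\Pi(df)}{\int e^{-\frac n2\|f-h\|^2}\,\Pi(df)},\qquad h\in L^2 .
\]

\begin{theorem}\label{Theo:Prior}
For every symmetric log-concave prior, every $f_0\in L^2$ and every $n\in\N$,
\[
S_n+R_n\lesssim\frac1n\sum_{k\ge1}\min\{1,nc_k\}^2+\frac1n\Psi_n(2f_0).
\]
\end{theorem}

\begin{proof}
Again we may take $n=1$. By Theorem \ref{Theo:Main}, it is enough to bound $\|b_1\|^2+\|\Sigma_1\|_{\HS}^2$. For a prior with a density on the range of $P_N$ and a ground truth $\theta$ in that range, Lemma \ref{Lem:Shift} bounds this sum by $9\Psi(2\theta)+2V(0)$, and Lemma \ref{Lem:Zero} bounds $V(0)$. The general case follows from Lemma \ref{Lem:Approx}, with $\theta=P_Nf_0$.
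\end{proof}

For a Gaussian prior with Cameron-Martin norm $\|\cdot\|_{\mathbb H}$, the first term has the exact order of $S_n$. In that case $2\Psi_n(h)=\inf_g\{n\|h-g\|^2+\|g\|_{\mathbb H}^2\}$, which is the approximation part of the concentration function of \cite{vVvZ} in penalised form. Arguments based on prior mass add to it a small ball exponent, of the form $\sum_k\log(1+nc_k)$. In Theorem \ref{Theo:Prior}, a direction with $nc_k\le1$ costs $(nc_k)^2$ in place of $nc_k$.

\subsection{Strong metrics}

Call a prior \emph{level-independent} if $\N$ can be partitioned into intervals $I_j$, with $\max I_j\le C_0\min I_j$ for some $C_0$, such that the vectors $(f_l)_{l\in I_j}$ are a priori independent. The dependence within each level is unrestricted.

\begin{theorem}\label{Theo:Sobolev}
Let $s>0$ and $v_{n,s}=n\sum_{l\ge1}l^{2s/d}\|\Sigma_n\psi_l\|^2$.
\begin{enumerate}
\item[(i)] For every level-independent log-concave prior, every $f_0$ and every $n$,
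\[
S_{n,s}\simeq v_{n,s},\qquad R_{n,s}\simeq\|b_n\|_{H^s}^2+v_{n,s},
\]
with constants depending only on $C_0^{s/d}$. Infinite values are allowed.
\item[(ii)] For all $n\in\N$ and $M>0$ there is a finite-dimensional log-concave prior such that, at $f_0=0$,
\[
\min\{S_{n,s},R_{n,s}\}>M D_{n,s}\ge M\big(\|b_n\|_{H^s}^2+v_{n,s}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both posteriors are products over the levels, and the weight $l^{2s/d}$ varies by a factor of at most $C_0^{2s/d}$ within a level. Apply Theorem \ref{Theo:Main} to each level and sum. This gives the claim for $R_{n,s}$. The upper bound on $S_{n,s}$ follows by taking the product of the optimal couplings. The lower bound follows from $S_{n,s}\ge E\|\bar f_n-f_0-b_n\|^2_{H^s}$ and \eqref{Eq:Trivial}.

(ii) The second inequality holds because $n\Sigma_n^2\le\Sigma_n$. For the first, take $n=1$ by scaling. Let $\xi\sim N(0,I_N)$, let $\zeta$ be an independent standard exponential variable, and put $U=|\xi|^2/2+\zeta-N/4-1$. The density of $(\xi,U)$ is proportional to $e^{-u}$ on the convex set $\{u\ge|x|^2/2-N/4-1\}$, so it is log-concave. For $L>N$, let the prior be the law of
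\[
f=\sum_{l\le N}\xi_l\psi_l+\delta U\psi_L,\qquad\delta=(N/L)^{s/d}.
\]
Then $\|f\|_{H^s}^2\le N^{2s/d}(|\xi|^2+U^2)$, and the $L$-th coefficient contributes exactly $N^{2s/d}U^2$.

Let $w\in\R^N$ and $w'\in\R$ be the noise in the first $N$ coefficients and in the $L$-th one, and let $L\to\infty$. The likelihood factor $e^{w'\delta U-\delta^2U^2/2}$ is bounded by $e^{w'^2/2}$ and tends to one. So the posterior moments of $(\xi,\zeta)$ converge to those of $N(w/2,I_N/2)\otimes\mathrm{Exp}(1)$. Under this limit $U$ has mean $|w|^2/8$, and for $w=0$ it has variance $N/8+1$. Hence $\limsup_LD_{1,s}\le N^{2s/d}(5N/8+1)$. By Fatou's lemma, the lower limits of both $S_{1,s}$ and $R_{1,s}$ are at least $N^{2s/d}E|w|^4/64\ge N^{2s/d}N^2/64$. Choose first $N$ and then $L$ large.
\end{proof}

\subsection{Applications to Besov-Laplace priors}

Let $K$ be a bounded linear operator from $L^2$ to a separable Hilbert space, and suppose that we observe $Kf_0+n^{-1/2}W$. Consider the prior on the range of $P_N$ with density proportional to $\exp(-\sum_{l\le N}\gamma_l|f_l|)$, for positive weights $\gamma_l$. When $\gamma_l\propto l^{\beta/d-1/2}$, this is the discretised $B^\beta_{11}$-prior of \cite{LSS}. The posterior is not a product unless the vectors $K\psi_l$ are orthogonal. We continue to write $\bar f_n$ for the posterior mean of $f$.

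\begin{corollary}\label{Cor:Inverse}
Let $(c_k)$ be the eigenvalues of $2\sum_{l\le N}\gamma_l^{-2}K\psi_l\otimes K\psi_l$. Then, with a universal constant,
\begin{equation}\label{Eq:Oracle}
E\|K(\bar f_n-f_0)\|^2\lesssim\inf_{g=P_Ng}\Big\{\|K(g-f_0)\|^2+\frac1n\sum_{l\le N}\gamma_l|g_l|\Big\}+\frac1n\sum_{k}\min\{1,nc_k\}^2 .
\end{equation}
Suppose further that $\|Kh\|^2\le C_K\sum_ll^{-2\kappa/d}h_l^2$ for some $\kappa\ge0$, that $\beta\ge d/2$, and that $\beta+\kappa\ge3d/4$. If the last inequality is strict, take $a_n=1$ and any $N\ge n^2$. Otherwise take $a_n=(\log n)^{1/5}$ and $N=n^2$. Set $\gamma_l=a_nn^{d/(2\beta+2\kappa+d)}l^{\beta/d-1/2}$. Then, for all $B>0$ and $n\ge2$,
\begin{equation}\label{Eq:InvRate}
\sup_{\|f_0\|_{B^\beta_{11}}\le B}E\|K(\bar f_n-f_0)\|^2\lesssim a_n\,n^{-2(\beta+\kappa)/(2\beta+2\kappa+d)},
\end{equation}
with a constant depending only on $\beta,\kappa,d,B$ and $C_K$.
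\end{corollary}

\begin{proof}
We apply Theorem \ref{Theo:Prior} to the law of $Kf$. It is symmetric and log-concave, and its posterior mean is $K\bar f_n$. Shifting $f$ by $2g$ changes the log-density by at most $2\sum\gamma_l|g_l|$. By symmetry and Jensen's inequality, for every $h$,
\[
\int e^{-\frac n2\|Kf-h\|^2}\Pi(df)\ge e^{-\frac n2\|h\|^2}\int e^{-\frac n2\|Kf\|^2}\Pi(df).
\]
These two facts give $\Psi_n(2Kf_0)\le2\sum\gamma_l|g_l|+2n\|K(g-f_0)\|^2$, and \eqref{Eq:Oracle} follows.

For \eqref{Eq:InvRate}, put $r=2(\beta+\kappa)/d-1\ge1/2$ and $L=n^{1/(r+2)}$. Then $\gamma_l=a_nLl^{\beta/d-1/2}$, and the target rate is $a_nL/n$. For $g=P_Nf_0$ the penalty is at most $Ba_nL/n$, and $\|K(g-f_0)\|^2\le C_KB^2N^{-r}\le C_KB^2/n$. The non-zero $c_k$ are eigenvalues of the matrix with entries $2\langle K\psi_k,K\psi_l\rangle/(\gamma_k\gamma_l)$, which is bounded by $2C_Ka_n^{-2}L^{-2}\mathrm{diag}(l^{-r})$. The min-max principle gives $nc_k\le2C_Ka_n^{-2}(L/k)^r$ for $k\le N$. So $\sum_k\min\{1,nc_k\}^2$ is $O(L)$ if $r>1/2$, and it is $O(a_n^{-4}L\log n)=O(a_nL)$ if $r=1/2$.
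\end{proof}

If the condition on $K$ is two-sided, the power of $n$ in \eqref{Eq:InvRate} is minimax, by the usual hypercube argument on the coefficients $L<l\le2L$; cf.~\cite{DJ}. The contraction theorems of \cite{ADH,AW} for the $B^\beta_{11}$-prior need $\beta>d$. Here are two cases outside that range.

\begin{remark}[The case of $B^1_{11}$]
For $d=\beta=1$ and $K=I$, the posterior mean has the minimax risk $n^{-2/3}$, uniformly in $N\ge n^2$. This cannot be seen from the posterior second moment: at $f_0=0$, by \eqref{Eq:VarLow} below, $D_n\to\infty$ as $N\to\infty$.

For $d=2$, let $K$ be the Radon transform. Then $\|Kh\|\simeq\|h\|_{H^{-1/2}(\R^2)}$ by \cite[Theorem II.5.1]{Nat}, and the latter norm is dual to that of $H^{1/2}([0,1]^2)$. So the two-sided condition holds with $\kappa=1/2$. The choice $\beta=1$, which is the one made in tomography to preserve edges \cite{LSS,BL14}, lies exactly on the boundary $\beta+\kappa=3d/4$. The prediction risk of the posterior mean is $O(n^{-3/5}(\log n)^{1/5})$, against the minimax value $n^{-3/5}$.
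\end{remark}

\subsection{Applications to derivative estimation}

We return to direct observations. For positive weights $\gamma=(\gamma_l)_{l\ge1}$, let $\bar f^\gamma_n$ be the sequence of coordinate-wise posterior means under independent priors with densities $\gamma_le^{-\gamma_l|t|}/2$. It is the posterior mean when $\sum\gamma_l^{-2}<\infty$, and it remains well defined otherwise.

\begin{corollary}\label{Cor:Deriv}
Let $\beta>d/2$, $0\le s<\beta-d/2$ and $B>0$, and put
\[
\mathcal R_{n,s}(\gamma)=\sup_{\|f_0\|_{B^\beta_{11}}\le B}E\|\bar f^\gamma_n-f_0\|_{H^s}^2 .
\]
The following hold for all large $n$, with constants depending on $\beta,s,d$ and $B$.
\begin{enumerate}
\item[(i)] If $s<(4\beta-3d)/10$ and $\gamma_l=n^{2/5}l^{(2\beta+d)/(10d)}$, then $\mathcal R_{n,s}(\gamma)\lesssim n^{-2(\beta-s)/(2\beta+d)}$.
\item[(ii)] For all weights, $\mathcal R_{n,s}(\gamma)\gtrsim n^{-(6\beta-6s-3d)/(6\beta-2d)}$. If $s>(4\beta-3d)/10$, this is polynomially larger than the rate in (i).
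\end{enumerate}
\end{corollary}

\begin{proof}
Let $r_l$ be the risk in the $l$-th coordinate and $b_{n,l}$ the noiseless bias there.

(i) Put $a=(2\beta+d)/(10d)$ and $L=n^{d/(2\beta+d)}$. Then $\gamma_l=\sqrt n(l/L)^a$ and $L^{5a}=\sqrt n$, and the condition on $s$ reads $2s/d+1<4a$. Integration by parts gives $|b_{n,l}|\le\gamma_l/n$, so \eqref{Eq:MainR} gives $r_l\lesssim1/n$ for $l\le L$. For $l>L$, the one-dimensional case of \eqref{Eq:Oracle} gives $r_l\lesssim\gamma_l|f_{0,l}|/n+n/\gamma_l^4$. Since $\beta/d-1/2=5a-1$,
\[
\sum_{l>L}l^{2s/d}r_l\lesssim\frac{B}{\sqrt n\,L^a}\sup_{l>L}l^{2s/d+1-4a}+\frac{L^{4a}}n\sum_{l>L}l^{2s/d-4a}\lesssim\frac{L^{2s/d+1}}n .
\]
The terms $l\le L$ obey the same bound, which is the stated rate.

(ii) Put $\lambda_l=\gamma_l/\sqrt n$, $J=\lfloor c\,n^{3d/(6\beta-2d)}\rfloor$ and $x=J^{1/6}$. For small $c>0$, the functions $xn^{-1/2}\psi_l$ with $J<l\le2J$ belong to the Besov ball.

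Suppose that $\lambda_l\ge2x$ for one such $l$, and take $f_0=xn^{-1/2}\psi_l$. On $(0,\infty)$, the noiseless posterior density of $t=\sqrt nf_l$ is proportional to $e^{-(\lambda_l-x)t-t^2/2}$. The mean of $t$ is therefore at most $1/x\le x/2$, and \eqref{Eq:MainR} gives $r_l\gtrsim x^2/n=J^{1/3}/n$.

Otherwise take $f_0=0$. Integration by parts shows that $t^2+\lambda_l|t|$ has mean one under the noiseless posterior. The variance $\sigma_l^2\le1$ of $t$ thus satisfies
\begin{equation}\label{Eq:VarLow}
\sigma_l\ge1/(1+\lambda_l).
\end{equation}
By \eqref{Eq:MainR}, $\sum_{J<l\le2J}r_l\gtrsim Jx^{-4}/n=J^{1/3}/n$.

In both cases $\mathcal R_{n,s}(\gamma)\gtrsim J^{2s/d+1/3}/n$, which is the stated bound. Finally, $(6s+d)/(6\beta-2d)>(2s+d)/(2\beta+d)$ is equivalent to $10s>4\beta-3d$.
\end{proof}

The weights in (i) do not depend on $s$. Differentiating one posterior mean therefore recovers, at the minimax rate in $L^2$, all partial derivatives of $f_0$ of order below $(4\beta-3d)/10$. For posterior draws, the corresponding threshold found in \cite{DFG} is the smaller number $(\beta-d)/3$.

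\section{Discussion}\label{Sec:Disc}

For a log-concave prior, the first two moments of the noiseless posterior determine the order of both terms in \eqref{Eq:Split}, and of the risk of the posterior mean. We close with what the results leave open.

\subsection{Constants and boundary cases}

Apart from those in \eqref{Eq:Delta}, our constants are large, because they come from Gr\"onwall's inequality. We have not tried to optimise them. We also have not determined whether the factor $(\log n)^{1/5}$ in Corollary \ref{Cor:Inverse} is needed, or the exact rate at $s=(4\beta-3d)/10$ in Corollary \ref{Cor:Deriv}.

\subsection{Beyond prediction loss and log-concavity}

Corollary \ref{Cor:Inverse} concerns the prediction loss. The reconstruction error is a stronger metric, and Theorem \ref{Theo:Sobolev}(ii) shows that log-concavity alone does not let the noiseless posterior control such metrics. Some quantitative weak dependence between levels would be needed. Our tunings also use $\beta$. Randomising the hyperparameters generally destroys log-concavity, so adaptation is not covered.

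\section{Proofs}\label{Sec:Proofs}

Until Section \ref{Sec:Approx} we take $n=1$, and the prior $\nu$ has a log-concave density on $\R^N$. Let $G\sim N(0,I_N)$, and write $\mu(h)=\int h\,d\mu$. For $\theta\in\R^N$ set
\[
\mu_\theta(dx)\propto e^{-|x-\theta|^2/2}\nu(dx),\qquad\Lambda(\theta)=\log\int e^{\langle\theta,x\rangle-|x|^2/2}\nu(dx).
\]
The derivatives of $\Lambda$ are the cumulants of $\mu_\theta$. We denote the mean by $m=\nabla\Lambda$, the covariance by $A=\nabla^2\Lambda$ and the third central moments by $T=\nabla^3\Lambda$. We also write
\[
y=x-m(\theta),\qquad V(\theta)=\|A(\theta)\|_{\HS}^2,\qquad\|T\|^2=\sum_{i,j,k}T_{ijk}^2 .
\]
By \cite{BL}, every $\mu_\theta$ satisfies the Poincar\'e inequality
\begin{equation}\label{Eq:Poinc}
\Var_{\mu_\theta}(h)\le\mu_\theta(|\nabla h|^2).
\end{equation}
In particular $A\le I$. By \eqref{Eq:Borell}, each derivative of $\Lambda$ of order at least two is then bounded on $\R^N$, which justifies the differentiations under $E$ below. Differentiating the density of $\mu_\theta$ gives, for bounded $h$,
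\begin{equation}\label{Eq:Deriv}
\partial_u\,\mu_\theta(h)=\Cov_{\mu_\theta}(h,\langle u,y\rangle),\qquad\Delta_\theta\,\mu_\theta(h)=\Cov_{\mu_\theta}(h,|y|^2).
\end{equation}

\subsection{Auxiliary results}

For a log-concave probability measure $\mu$ with a density on $\R^N$, put
\begin{equation}\label{Eq:q}
q_\mu(u)=\sup_{h\in C_c^\infty}\big\{2\Cov_\mu(h,\langle u,x\rangle)-\mu(|\nabla h|^2)\big\},\qquad u\in\R^N .
\end{equation}
This is the squared norm of the functional $h\mapsto\Cov_\mu(h,\langle u,x\rangle)$ with respect to the Hilbert seminorm $\mu(|\nabla h|^2)^{1/2}$. Hence it is a quadratic form in $u$, and $Eq_\mu(G)=\tr q_\mu$. The map $(\theta,u)\mapsto q_{\mu_\theta}(u)$ is lower semicontinuous, and so measurable.

\begin{lemma}[Letwin \cite{Let}]\label{Lem:Letwin}
Let $\mu$ be as above, with covariance $A$, and let $y$ be the centred coordinate. For all symmetric matrices $M$ and all $h\in L^2(\mu)$,
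\begin{align}
\Var_\mu\langle My,y\rangle&\le8\|A^{1/2}MA^{1/2}\|_{\HS}^2,\label{Eq:Quad}\\
\|A^{-1/2}\Cov_\mu(yy^\top,h)A^{-1/2}\|_{\HS}^2&\le8\Var_\mu(h),\label{Eq:Dual}\\
\tr q_\mu&\le2\|A\|_{\HS}^2 .\label{Eq:Hminus}
\end{align}
\end{lemma}

\begin{proof}
We only translate the statements of \cite{Let}. The vector $z=A^{-1/2}y$ is isotropic. Theorem 1.2 there states that $\Var\langle Mz,z\rangle\le8\|M\|^2_{\HS}$ for symmetric $M$. This is \eqref{Eq:Quad}, and \eqref{Eq:Dual} follows from it by the Cauchy-Schwarz inequality.

Suppose that the law of $z$ is regular, meaning that it has bounded convex support and a potential that is smooth and convex near the closure of the support. Its moment map provides a symmetric matrix field $\tau$ with $E[z\,h(z)]=E[\tau(z)\nabla h(z)]$ for $h\in C_c^\infty$ \cite{Fat}. Theorem 2.5 of \cite{Let} states that $E\tr(M\tau M\tau)\le2\tr M^2$ for symmetric $M$. Now $E[y\,h(y)]=E[A^{1/2}\tau A^{1/2}\nabla h(y)]$. Taking $M=A$, we get for all $h_1,\dots,h_N\in C_c^\infty$
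\[
\Big(\sum_iE[y_ih_i(y)]\Big)^2\le2\|A\|_{\HS}^2\sum_iE|\nabla h_i(y)|^2,
\]
which is equivalent to \eqref{Eq:Hminus}. For fixed $A$ this inequality is preserved under weak limits of the law of $z$. Regular laws are weakly dense among the isotropic log-concave ones \cite[Section 3]{CK}, so it holds in general.
\end{proof}

We also need a standard dual form of the Benamou-Brenier bound.

\begin{lemma}\label{Lem:Speed}
Let $(\rho_t)_{0\le t\le a}$ be a weakly continuous curve of probability measures on $\R^N$ with finite second moments. Suppose that for every $h\in C^\infty_c$ the map $t\mapsto\rho_t(h)$ is $C^1$, with $|\frac d{dt}\rho_t(h)|\le v(t)\rho_t(|\nabla h|^2)^{1/2}$. Then $\Wc_2^2(\rho_0,\rho_a)\le a\int_0^av(t)^2dt$.
\end{lemma}

\begin{proof}
Let $\varphi(t,x)$ be a finite sum of products of test functions on $(0,a)$ and on $\R^N$. Integration by parts in $t$ gives
\[
\Big|\int\rho_t(\partial_t\varphi)\,dt\Big|^2\le\int v^2dt\int\rho_t(|\nabla\varphi|^2)\,dt .
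\]
By the Riesz theorem there is a vector field $w_t$, with $\int\rho_t(|w_t|^2)dt\le\int v^2dt$, such that $\partial_t\rho_t+\nabla\cdot(w_t\rho_t)=0$ when tested against such $\varphi$. By density the equation holds in the sense of distributions. Then $\Wc_2(\rho_0,\rho_a)\le\int_0^a\rho_t(|w_t|^2)^{1/2}dt$ by \cite[Theorem 8.3.1]{AGS}, and the Cauchy-Schwarz inequality concludes.
\end{proof}

\subsection{Stochastic term}

The first lemma compares the posterior covariance at noisy and at noiseless data.

\begin{lemma}\label{Lem:Heat}
We have $\|T\|^2\le8V$ and $|\Delta V|\le32V$ on $\R^N$. Consequently, for all $\theta\in\R^N$ and $t\in[0,1]$,
\[
e^{-16}V(\theta)\le EV(\theta+\sqrt t\,G)\le e^{16}V(\theta).
\]
\end{lemma}

\begin{proof}
Fix $\theta$ and use an eigenbasis of $A$, with eigenvalues $\lambda_i\in(0,1]$. Put $\tilde T_{ijk}=T_{ijk}/\sqrt{\lambda_i\lambda_j\lambda_k}$. By \eqref{Eq:Dual} with $h=y_i/\sqrt{\lambda_i}$, we have $\sum_{j,k}\tilde T_{ijk}^2\le8$ for every $i$. Since $\tilde T$ is symmetric and $3\lambda_i\lambda_j\lambda_k\le\lambda_i^3+\lambda_j^3+\lambda_k^3$,
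\[
\|T\|^2\le\sum_{i,j,k}\lambda_i^3\tilde T_{ijk}^2\le8\tr A^3\le8V .
\]
The formula for fourth cumulants gives $\Delta A=\Cov_{\mu_\theta}(yy^\top,|y|^2)-2A^2$. Hence
\[
\tfrac12\Delta V=\|T\|^2+\tr(A\,\Delta A)=\|T\|^2+\Cov_{\mu_\theta}\big(\langle Ay,y\rangle,|y|^2\big)-2\tr A^3 .
\]
By \eqref{Eq:Quad}, the covariance is at most $8(\tr A^4\,\tr A^2)^{1/2}\le8V$ in absolute value. So $-10V\le\frac12\Delta V\le16V$. The last claim follows from Gr\"onwall's inequality, since $\frac d{dt}EV(\theta+\sqrt tG)=\frac12E\Delta V(\theta+\sqrt tG)$.
\end{proof}

For the lower bound we reverse the Gaussian Poincar\'e inequality by means of second derivatives, in the spirit of \cite{HK}.

\begin{lemma}\label{Lem:Var}
For all $\theta$, we have $\frac19EV(\theta+G)\le E|m(\theta+G)-Em(\theta+G)|^2\le EV(\theta+G)$.
\end{lemma}

\begin{proof}
Let $\alpha_k$ be the squared $L^2$-norm of the component of degree $k$ in the Hermite expansion of $m(\theta+G)$. The variance is $\sum_{k\ge1}\alpha_k$. Since $\nabla m=A$ and $\nabla^2m=T$, Lemma \ref{Lem:Heat} gives
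\[
\sum_kk\alpha_k=EV(\theta+G),\qquad\sum_kk(k-1)\alpha_k=E\|T(\theta+G)\|^2\le8EV(\theta+G).
\]
The upper bound is immediate. The lower bound follows from $(\sum k\alpha_k)^2\le(\sum_{k\ge1}\alpha_k)(\sum k^2\alpha_k)$.
\end{proof}

For the upper bound we pass through the averaged posteriors $\bar\mu_t=E\mu_{\theta+\sqrt tG}$. The measure $\bar\mu_1$ also appears, for a different purpose, in \cite{LZ}. We treat the fluctuation around $\bar\mu_1$ by the rotation argument of Maurey and Pisier \cite{Pis}, and the drift from $\bar\mu_0=\mu_\theta$ to $\bar\mu_1$ by the heat equation.

\begin{lemma}\label{Lem:Stoch}
For all $\theta$, we have $E\,\Wc_2^2(\mu_{\theta+G},\mu_\theta)\le(\pi^2+4)e^{16}V(\theta)$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$, and put $G_t=G\cos t+G'\sin t$ for $t\in[0,\pi/2]$. For each $t$, the vectors $G_t$ and $\dot G_t$ are independent and standard Gaussian. By \eqref{Eq:Deriv}, the curve $\rho_t=\mu_{\theta+G_t}$ satisfies the assumptions of Lemma \ref{Lem:Speed} with $v(t)^2=q_{\rho_t}(\dot G_t)$. Conditioning on $G_t$ and using \eqref{Eq:Hminus}, we get $Ev(t)^2=E\tr q_{\rho_t}\le2EV(\theta+G)$. Since $\Wc_2^2$ is convex under mixtures in each argument, Lemma \ref{Lem:Heat} yields
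\[
E\,\Wc_2^2(\mu_{\theta+G},\bar\mu_1)\le E\,\Wc_2^2(\mu_{\theta+G},\mu_{\theta+G'})\le\frac{\pi^2}2EV(\theta+G)\le\frac{\pi^2}2e^{16}V(\theta).
\]

Next let $h\in C_c^\infty$ and $\theta_t=\theta+\sqrt tG$. By \eqref{Eq:Deriv}, \eqref{Eq:Poinc}, and \eqref{Eq:Quad} with $M=I$,
\begin{align*}
\Big|\frac d{dt}\bar\mu_t(h)\Big|=\frac12\big|E\Cov_{\mu_{\theta_t}}(h,|y|^2)\big|
&\le\frac12E\Big[\mu_{\theta_t}(|\nabla h|^2)^{1/2}\big(8V(\theta_t)\big)^{1/2}\Big]\\
&\le\big(2EV(\theta_t)\big)^{1/2}\,\bar\mu_t(|\nabla h|^2)^{1/2}.
\end{align*}
Lemmas \ref{Lem:Speed} and \ref{Lem:Heat} give $\Wc_2^2(\bar\mu_1,\mu_\theta)\le2e^{16}V(\theta)$. The triangle inequality completes the proof.
\end{proof}

\subsection{Noiseless bias and covariance}

In this subsection $\nu$ is symmetric. The decentring function is $\Psi(\theta)=|\theta|^2/2-\Lambda(\theta)+\Lambda(0)$. Its gradient $\theta-m(\theta)$ is minus the noiseless bias, and its Hessian is $I-A\ge0$. Thus $\Psi$ is convex and non-negative, with $\Psi(0)=0$ and $\nabla\Psi(0)=0$.

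\begin{lemma}\label{Lem:Shift}
For all $\theta$,
\[
\max\big\{|m(\theta)-\theta|^2,\ \tfrac14\|A(\theta)-A(0)\|_{\HS}^2\big\}\le\langle\theta,\nabla\Psi(\theta)\rangle\le\Psi(2\theta).
\]
\end{lemma}

\begin{proof}
By \eqref{Eq:Poinc}, the bilinear form $\mathcal E(g,h)=\mu_\theta(\langle\nabla g,\nabla h\rangle)-\Cov_{\mu_\theta}(g,h)$ is positive semidefinite. Fix $u\in\R^N$ and let $M=\partial_uA=\mu_\theta(\langle u,y\rangle yy^\top)$. For $g=\langle u,y\rangle$ and $h=\langle My,y\rangle$, using $\mu_\theta(\nabla h)=0$, we find
\[
\mathcal E(g,h)=-\|M\|_{\HS}^2,\qquad\mathcal E(g,g)=\langle(I-A)u,u\rangle,\qquad\mathcal E(h,h)\le4\tr(M^2A)\le4\|M\|_{\HS}^2 .
\]
The Cauchy-Schwarz inequality for $\mathcal E$ gives $\|\partial_uA\|_{\HS}^2\le4\langle\nabla^2\Psi\,u,u\rangle$ at every point. Also $|\partial_u\nabla\Psi|^2\le\langle\nabla^2\Psi\,u,u\rangle$, because $0\le\nabla^2\Psi\le I$. Take $u=\theta$ and integrate along the segment from $0$ to $\theta$. Since $\int_0^1\langle\nabla^2\Psi(t\theta)\theta,\theta\rangle dt=\langle\theta,\nabla\Psi(\theta)\rangle$, Jensen's inequality gives the first claim. By convexity, $\langle\theta,\nabla\Psi(\theta)\rangle\le\Psi(2\theta)-\Psi(\theta)\le\Psi(2\theta)$.
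\end{proof}

It remains to bound $V(0)$. The first step below differentiates the covariance along Gaussian tilts. Related stability estimates were derived from thin-shell bounds in \cite{BM,KV}. The second step removes the large prior eigenvalues.

\begin{lemma}\label{Lem:Zero}
If the covariance $C$ of $\nu$ has eigenvalues $c_1\ge\dots\ge c_N$, then $V(0)\le8e^{16}\sum_k\min\{1,c_k\}^2$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{Eq:Cool}
\|A(0)\|_{\HS}\le2e^8\|C\|_{\HS}.
\end{equation}
Let $C_t$ be the covariance of the centred measure $\nu_t\propto e^{-t|x|^2/2}\nu$. Then $C_0=C$, $C_1=A(0)$ and, by \cite{BL}, $C_t\le I/t$. Put $H=\max_{0\le t\le1}\|C_t\|_{\HS}<\infty$. Since $\dot C_t=-\frac12\Cov_{\nu_t}(xx^\top,|x|^2)$, the bounds \eqref{Eq:Dual} and \eqref{Eq:Quad} give
\[
\|C_t^{-1/2}\dot C_tC_t^{-1/2}\|_{\HS}\le4H .
\]
The ordered eigenvalues $c_k(t)$ of $C_t$ are Lipschitz in $t$. For almost every $t$, the ratios $\dot c_k(t)/c_k(t)$ are the diagonal entries of $C_t^{-1/2}\dot C_tC_t^{-1/2}$ in a suitable eigenbasis of $C_t$. The vector $u(t)$ with entries $u_k(t)=\log(c_k(t)/c_k)$ therefore satisfies $|u(t)|\le4Ht$. If $u_k(t)\le8$, then $c_k(t)\le e^8c_k$. Otherwise $c_k(t)\le1/t\le u_k(t)/(8t)$. So for $0<t\le1$,
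\[
\|C_t\|_{\HS}\le e^8\|C\|_{\HS}+\frac{|u(t)|}{8t}\le e^8\|C\|_{\HS}+\frac H2 .
\]
Taking the supremum over $t$ proves \eqref{Eq:Cool}.

Now let $F$ be the span of the eigenvectors of $C$ with $c_k>1$, let $r=\dim F$, and let $P$ be the orthogonal projection onto $F^\perp$. Draw $\xi$ from the law proportional to $e^{-|Px|^2/2}\nu(dx)$, independently of $G$, and put $\Theta=(I-P)(\xi+G)$. The joint law of $(\xi,\Theta)$ on $\R^N\times F$ is proportional to $e^{-|x-\theta|^2/2}\nu(dx)\,d\theta$. Thus $\xi$ has conditional law $\mu_\Theta$, and $\Theta$ has a density proportional to $e^{-\Psi}$ on $F$. This density has exponential tails, and integration by parts gives $E\langle\Theta,\nabla\Psi(\Theta)\rangle=r$. By Lemma \ref{Lem:Shift}, the matrix $\bar A=EA(\Theta)$ satisfies
\[
\|A(0)-\bar A\|_{\HS}^2\le4r .
\]
By the law of total variance, $0\le P\bar AP\le\Cov(P\xi)$. The law of $P\xi$ is the image of $\nu$ under $P$, reweighted by $e^{-|x|^2/2}$. Applying \eqref{Eq:Cool} to that image gives $\|P\bar AP\|_{\HS}\le2e^8\|PCP\|_{\HS}$. Finally, since $0\le\bar A\le I$,
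\[
\|\bar A\|^2_{\HS}\le\|P\bar AP\|^2_{\HS}+2\|(I-P)\bar A\|_{\HS}^2\le\|P\bar AP\|^2_{\HS}+2r .
\]
Altogether, $V(0)\le12r+8e^{16}\sum_{k>r}c_k^2$.
\end{proof}

\subsection{Passage to infinite dimensions}\label{Sec:Approx}

Keep $n=1$, and let $\Pi$ be any log-concave prior. On an auxiliary probability space with measure $Q$, let $\xi\sim\Pi$ and let $\zeta_l$ be independent standard Gaussian variables, independent of $\xi$. Let $\Pi_N$ be the law of $\xi_N=P_N\xi+N^{-1}\sum_{l\le N}\zeta_l\psi_l$. It has a log-concave density on the range of $P_N$, and it is symmetric if $\Pi$ is.

\begin{lemma}\label{Lem:Approx}
As $N\to\infty$,
\[
\Wc_2\big(\Pi_N(\cdot|f_0),\Pi(\cdot|f_0)\big)\to0,\qquad E\,\Wc_2^2\big(\Pi_N(\cdot|X^{(1)}),\Pi(\cdot|X^{(1)})\big)\to0 .
\]
The quantities $S_1$, $\Var(\bar f_1)$, $\|b_1\|$, $\|\Sigma_1\|_{\HS}$, $E\|\hat\Sigma_1\|^2_{\HS}$, $\Psi_1(2f_0)$ and $\sum_k\min\{1,c_k\}^2$, computed for the prior $\Pi_N$ and the ground truth $P_Nf_0$, converge to their values for $\Pi$ and $f_0$.
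\end{lemma}

\begin{proof}
We have $\xi_N\to\xi$ in $L^2(Q)$, and convergence in $\Wc_2$ is equivalent to weak convergence together with convergence of second moments. The first claim follows, as the weight $e^{-\|f-f_0\|^2/2}$ is bounded, continuous and positive.

Put $\eta_N=\xi_N-f_0$ and $\ell_N=\exp(W(\eta_N)-\|\eta_N\|^2/2)$, and define $\eta$ and $\ell$ in the same way from $\xi$. Under the prior $\Pi_N$, the posterior of $f-f_0$ is the law of $\eta_N$ under $\ell_N\,dQ/Q(\ell_N)$. Under the product of $Q$ and the law of $W$, we have $(\eta_N,\ell_N)\to(\eta,\ell)$ in probability. Also $E\ell_N=E\ell=1$. By Scheff\'e's lemma, $\ell_N\to\ell$ and $\|\eta_N\|^2\ell_N\to\|\eta\|^2\ell$ in $L^1$ of the product measure. Every subsequence thus has a further subsequence along which both limits hold in $L^1(Q)$ for almost every $W$. As $0<Q(\ell)<\infty$ almost surely, the $\Wc_2$-distance between the posteriors tends to zero in probability.

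For convergence in mean square, it suffices that the posterior second moments $M_N=Q(\|\eta_N\|^2\ell_N)/Q(\ell_N)$ be uniformly integrable. By \eqref{Eq:Borell}, there is $c>0$ with $\sup_NQ(e^{c\|\eta_N\|})<\infty$. Apply Jensen's inequality to the convex function $x\mapsto e^{\sqrt{1+x}}$ on $[0,\infty)$, and then to $\log Q(\ell_N)$. This gives
\begin{align*}
c\sqrt{M_N}&\le1+\log Q\big(e^{c\|\eta_N\|}\ell_N\big)-\log Q(\ell_N)\\
&\le1+\log^+Q\big(e^{c\|\eta_N\|}\ell_N\big)+\big|W\big(Q(\eta_N)\big)\big|+\tfrac12Q(\|\eta_N\|^2).
\end{align*}
The argument of $\log^+$ has bounded expectation, and $W(Q(\eta_N))$ is centred Gaussian with bounded variance. So $\sup_NEM_N^2<\infty$, which proves the second claim.

Under $\Pi_N$, neither posterior changes when $f_0$ is replaced by $P_Nf_0$. Convergence in $\Wc_2$ implies convergence of means, and of covariance operators in trace norm, hence of their eigenvalue sequences in $\ell^2$. For $E\|\hat\Sigma_1\|^2_{\HS}$ we use in addition the uniformly integrable bound $\|\hat\Sigma_1\|^2_{\HS}\le\tr\hat\Sigma_1\le M_N$. For $\Psi_1$ we use bounded convergence. This proves the remaining claims.
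\end{proof}

\end{document}
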